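# A Direct Proof of Solution Continuity for Parametric Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen, Li and Teo that the solution mapping of a parametric generalized vector equilibrium problem is continuous. The hypotheses are theirs: the constraint mapping is continuous and compact-valued; the bifunction is upper semicontinuous, compact-valued, $C$-strictly monotone and $C$-convexlike; and every scalarized problem is solvable. Both semicontinuities follow from the openness of one explicit set of parameters, and no nets are used. For lower semicontinuity, the bifunction need not have compact values. For upper semicontinuity, the argument closes a gap in the original proof.

**Keywords:** Solution mappings; Semicontinuity; Vector equilibrium problems; Strict monotonicity; Scalarization.

## 1 Introduction

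Vector equilibrium problems place vector optimization and vector variational inequalities in a common framework. When the data depend on a parameter, a basic question is whether the solution set varies continuously with it.

Linear scalarization is a standard way to answer this question. Cheng and Zhu [7] applied it to weak vector variational inequalities in finite dimensions, and Gong [8] to weak vector equilibrium problems in topological vector spaces. Chen, Li and Teo [6] treated set-valued bifunctions. They wrote the solution mapping as a union of scalarized solution mappings, proved each of these lower semicontinuous by contradiction and extraction of subnets, and applied a theorem of Berge on unions. For upper semicontinuity they also used the uniqueness of scalarized solutions.

Later work has varied the hypotheses or the setting. Li and Fang [10] and Peng, Yang and Peng [12] replaced strict monotonicity by other assumptions, Chen and Huang [5] gave continuity criteria in normed spaces, and Xu [13] used nonlinear scalarization. We know of no simpler proof of the results of [6] in their original generality, so our detailed comparison is with that paper.

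The aim of this paper is to prove Theorems 3.1 and 3.2 of [6] directly from the definitions of semicontinuity. The idea is to use a solution as a *test point*. By strict monotonicity, a scalarized solution lying in an open set $U$ rules out every feasible point outside $U$. Those points form a compact set, so after a small perturbation a nearby test point still rules them all out. Hence the perturbed scalarized solutions lie in $U$, and we never have to take a limit of solutions.

The ingredients are classical. The scalarization is that of [6–8], and we reprove it. Exchanging the two arguments of a monotone bifunction goes back to Minty [11]. The compactness argument is of the kind used for Berge's maximum theorem [1]. Letting the functional range over a compact base of the dual cone is familiar in vector optimization [2, 9]. What we contribute is their arrangement in Lemma 3.2, from which both theorems follow in a few lines.

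Section 2 states the problem and the textbook facts that we use. Section 3 contains the proofs and compares them with those of [6].

## 2 Preliminaries

Let $X$ and $Y$ be real Hausdorff topological vector spaces, and let $\Lambda$ be a subset of a topological space. Let $C\subset Y$ be a pointed closed convex cone with $\operatorname{int}C\ne\emptyset$. Write $Y^*$ for the topological dual of $Y$, and put $C^*=\{f\in Y^*\mid f\ge0\text{ on }C\}$. A nonzero linear functional maps open sets to open sets, so
$$f<0\ \text{ on }-\operatorname{int}C,\qquad \forall f\in C^*\setminus\{0\}.\tag{1}$$

Let $B\subset X$, and let $A:\Lambda\to2^B\setminus\{\emptyset\}$ and $F:B\times B\times\Lambda\to2^Y\setminus\{\emptyset\}$ be set-valued mappings. For $\mu\in\Lambda$, the parametric generalized vector equilibrium problem (PGVEP) has the solution set
$$S(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in A(\mu)\}.$$
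A set in an argument of $F$ denotes a union; for example, $F(L,y,\mu)=\bigcup_{x\in L}F(x,y,\mu)$.

**Definition 2.1** A set-valued mapping $G$ between topological spaces is

(i) *lower semicontinuous* (l.s.c) if $\{\lambda\mid G(\lambda)\cap U\neq\emptyset\}$ is open for every open set $U$;

(ii) *upper semicontinuous* (u.s.c) if $\{\lambda\mid G(\lambda)\subset U\}$ is open for every open set $U$;

(iii) *continuous* if it has both properties.

We quote only the following standard facts. Lower semicontinuity requires just the first two.

**Proposition 2.1**

(a) (Separation [4, Theorem 3.4]) *If $P,D\subset Y$ are disjoint nonempty convex sets and $P$ is open, then there are $f\in Y^*$ and $\gamma\in\mathbb R$ with $f(w)<\gamma\le f(z)$ for all $w\in P$ and $z\in D$.*

(b) (Tube lemma [3, Theorem 5.12]) *If $L$ is compact and an open subset of a product of two topological spaces contains $L\times\{p\}$, then it contains $W\times W'$ for some open sets $W\supset L$ and $W'\ni p$.*

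(c) ([1, Chapter VI, §1]) *A u.s.c mapping with compact values sends compact sets to compact sets.*

(d) (Banach–Alaoglu [4, Theorem 3.15]) *If $V$ is a neighborhood of $0$ in $Y$, then $\{f\in Y^*\mid |f|\le1\text{ on }V\}$ is weak-star compact.*

## 3 Lower Semicontinuity and Continuity

For $f\in C^*\setminus\{0\}$ and $\mu\in\Lambda$, the set of $f$-efficient solutions is
$$S_f(\mu)=\{x\in A(\mu)\mid f\ge0\text{ on }F(x,A(\mu),\mu)\}.$$
As in [6, Section 3], **we assume throughout that every $S_f(\mu)$ is nonempty**. We use the following conditions:

(i) $A$ is continuous on $\Lambda$ and has compact values.

(ii) $F$ is u.s.c on $B\times B\times\Lambda$.

(iii) ($C$-strict monotonicity) $F(x,y,\mu)+F(y,x,\mu)\subset-\operatorname{int}C$ for all $\mu\in\Lambda$ and all distinct $x,y\in A(\mu)$.

(iv) ($C$-convexlikeness) For all $\mu\in\Lambda$, $x,y_1,y_2\in A(\mu)$ and $\rho\in[0,1]$, some $y_3\in A(\mu)$ satisfies
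$$\rho F(x,y_1,\mu)+(1-\rho)F(x,y_2,\mu)\subset F(x,y_3,\mu)+C.$$

Together with compactness of the values of $F$, these are exactly the hypotheses of [6, Theorems 3.1 and 3.2]. We begin with the usual scalarization [6, Lemma 3.1].

**Lemma 3.1** *If (iv) holds, then $S(\mu)=\bigcup_{f\in C^*\setminus\{0\}}S_f(\mu)$ for every $\mu\in\Lambda$.*

**Proof.** The inclusion "$\supset$" follows from (1). Conversely, let $x\in S(\mu)$. The set $D=F(x,A(\mu),\mu)+C$ is convex by (iv), and it misses $P=-\operatorname{int}C$ because $C+\operatorname{int}C\subset\operatorname{int}C$. Take $f$ and $\gamma$ from Proposition 2.1(a). Then $f\neq0$, and $f\in C^*$ since $f$ is bounded below on a translate of the cone $C$. Since $0$ lies in the closure of $P$, we have $\gamma\ge0$. Hence $x\in S_f(\mu)$. $\square$

For open sets $U\subset X$ and $O\subset Y$, define
$$N(U,O)=\{\mu\in\Lambda\mid F(A(\mu)\setminus U,\,y,\,\mu)\subset O\ \text{ for some }y\in A(\mu)\}.$$
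Here $y$ is the test point described in the Introduction.

**Lemma 3.2** *Let (i)–(iii) hold, let $U\subset X$ and $O\subset Y$ be open, and let $f\in C^*\setminus\{0\}$.*

(a) *If $x_0\in S_f(\mu)\cap U$, then $f<0$ on $F(A(\mu)\setminus U,x_0,\mu)$.*

(b) *If $f<0$ on $O$, then $S_f(\mu)\subset U$ for every $\mu\in N(U,O)$.*

(c) *$N(U,O)$ is open in $\Lambda$.*

**Proof.** (a) Let $x\in A(\mu)\setminus U$ and $z\in F(x,x_0,\mu)$, and pick $w\in F(x_0,x,\mu)$. Then $f(w)\ge0$. Since $x\ne x_0$, (iii) and (1) give $f(z+w)<0$. Hence $f(z)<0$.

(b) Let $y$ be a test point for $\mu$. For each $x\in A(\mu)\setminus U$, the functional $f$ is negative on the nonempty set $F(x,y,\mu)$, so $x\notin S_f(\mu)$.

(c) Let $\mu_0\in N(U,O)$, with test point $y_0$. By (ii), the set of triples $(x,y,\mu)$ with $F(x,y,\mu)\subset O$ is open in $B\times B\times\Lambda$. It contains $(A(\mu_0)\setminus U)\times\{(y_0,\mu_0)\}$, and $A(\mu_0)\setminus U$ is compact. The tube lemma therefore gives open sets $W\supset A(\mu_0)\setminus U$ and $V\ni y_0$ in $X$ such that
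$$F(W\cap B,\,V\cap B,\,\mu)\subset O\quad\text{for all }\mu\text{ near }\mu_0 .$$
By (i), for all $\mu$ near $\mu_0$ we also have $A(\mu)\subset U\cup W$ and $A(\mu)\cap V\ne\emptyset$. For such $\mu$, any $y\in A(\mu)\cap V$ is a test point, so $\mu\in N(U,O)$. $\square$

**Theorem 3.1** *Suppose that (i)–(iv) hold and every $S_f(\mu)$ is nonempty. Then $S(\cdot)$ is l.s.c on $\Lambda$.*

**Proof.** Let $U$ be open and $x_0\in S(\mu_0)\cap U$. By Lemma 3.1, $x_0\in S_f(\mu_0)$ for some $f\in C^*\setminus\{0\}$. Put $O=\{z\in Y\mid f(z)<0\}$. By Lemma 3.2(a) and (c), $N(U,O)$ is a neighborhood of $\mu_0$. For every $\mu$ in it, Lemmas 3.1 and 3.2(b) give $\emptyset\neq S_f(\mu)\subset S(\mu)\cap U$. $\square$

The standing assumption taken over from [6] cannot simply be deleted.

**Example 3.1** Let $X=Y=\Lambda=\mathbb R$, $C=\mathbb R_+$, $A(\mu)=B=\{0\}$ and $F(0,0,\mu)=\{\mu\}$. Conditions (i)–(iv) hold. However, $S(0)=\{0\}$ and $S(\mu)=\emptyset$ for $\mu<0$, so $S(\cdot)$ is not l.s.c.

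**Remark 3.1** Both proofs of lower semicontinuity in [6] rest on [6, Lemma 3.2]. That lemma argues by contradiction from the net characterizations of semicontinuity. It chooses nets of feasible points, of solutions and of minimizing values of $F$, extracts two successive subnets, and identifies the limit. One proof then adds Berge's theorem on unions, and the other adds the uniqueness of $f$-efficient solutions. Here these steps are replaced by two sign checks and one application of the tube lemma. Since no limit is taken in $Y$, Theorem 3.1 also dispenses with the hypothesis of [6] that $F$ has compact values.

Lower semicontinuity required $S_f(\mu)\subset U$ for one functional $f$. Upper semicontinuity requires it for all of them, and a finite subcover provides this.

**Theorem 3.2** *Suppose that the hypotheses of Theorem 3.1 hold and $F$ has compact values. Then $S(\cdot)$ is continuous on $\Lambda$.*

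**Proof.** It remains to show that $S(\cdot)$ is u.s.c. Fix $e\in\operatorname{int}C$, and give $K=\{f\in C^*\mid f(e)=1\}$ the weak-star topology. The set $K$ is weak-star closed, and its members satisfy $|f|\le1$ on the neighborhood $(e-C)\cap(C-e)$ of $0$. Thus $K$ is compact by Proposition 2.1(d). By (1), every element of $C^*\setminus\{0\}$ has a positive multiple in $K$, so Lemma 3.1 gives $S(\mu)=\bigcup_{f\in K}S_f(\mu)$.

Let $U\supset S(\mu_0)$ be open. Fix $f\in K$ and pick $x_0\in S_f(\mu_0)\subset U$. The set $Q=F(A(\mu_0)\setminus U,x_0,\mu_0)$ is compact by Proposition 2.1(c), and $f<0$ on $Q$ by Lemma 3.2(a). Each $w\in Q$ lies in an open set $z-\operatorname{int}C$ with $f(z)<0$: take $z=w+\varepsilon e$ with $\varepsilon>0$ small. Hence there are $z_1,\dots,z_n$ (none if $Q=\emptyset$) such that
$$Q\subset O_f:=\bigcup_{i=1}^n(z_i-\operatorname{int}C),\qquad f\in G_f:=\{g\in K\mid g(z_i)<0,\ i=1,\dots,n\}.$$
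Then $\mu_0\in N(U,O_f)$, the set $G_f$ is open in $K$, and every $g\in G_f$ is negative on $O_f$.

Cover $K$ by finitely many sets $G_{f_1},\dots,G_{f_m}$. By Lemma 3.2(c), $\bigcap_{j=1}^mN(U,O_{f_j})$ is a neighborhood of $\mu_0$. For every $\mu$ in it, Lemma 3.2(b) gives $S_g(\mu)\subset U$ for all $g\in K$. Therefore $S(\mu)\subset U$. $\square$

**Remark 3.2** The Banach–Alaoglu theorem does not appear in [6]. We use it to handle a point that is passed over there. The proof of [6, Theorem 3.2] takes a net $x_\alpha\in S(\mu_\alpha)$ and infers from scalarization that a single functional $f'$ satisfies $x_\alpha\in S_{f'}(\mu_\alpha)$ for all $\alpha$. Scalarization only provides a functional depending on $\alpha$, and the next example shows that passing to a subnet need not remove this dependence. The usual alternative of taking limits in the inclusion that defines $S$ relies on lower semicontinuity of $F$, which is not assumed. Theorem 3.2 shows that the statement in [6] is nevertheless correct.

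**Example 3.2** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $\Lambda=B=A(\mu)=[0,1]$ and
$$F(x,y,\mu)=\{(y-x)\,(x,\;x-1)\}.$$
This mapping is continuous, it is affine in $y$, and $F(x,y,\mu)+F(y,x,\mu)=\{-(x-y)^2(1,1)\}$. Up to a positive factor, each element of $C^*\setminus\{0\}$ has the form $f_t(z)=(1-t)z_1+tz_2$ with $t\in[0,1]$. The value of $f_t$ on $F(x,y,\mu)$ is $(y-x)(x-t)$, so $S_{f_t}(\mu)=\{t\}$. Thus all hypotheses of Theorem 3.2 hold, but no two of the solutions $x_n=1/n\in S(1/n)$ are $f$-efficient for the same $f$.

## References

[1] Berge, C.: Topological Spaces. Oliver and Boyd, London (1963)

[2] Jahn, J.: Vector Optimization: Theory, Applications, and Extensions. Springer, Berlin (2004)

[3] Kelley, J.L.: General Topology. Van Nostrand, New York (1955)

[4] Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)

[5] Chen, B., Huang, N.J.: Continuity of the solution mapping to parametric generalized vector equilibrium problems. *J. Global Optim.* **56**, 1515–1528 (2013)

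[6] Chen, C.R., Li, S.J., Teo, K.L.: Solution semicontinuity of parametric generalized vector equilibrium problems. *J. Global Optim.* **45**, 309–318 (2009). Numbering and comments refer to the manuscript dated October 22, 2008.

[7] Cheng, Y.H., Zhu, D.L.: Global stability results for the weak vector variational inequality. *J. Global Optim.* **32**, 543–550 (2005)

[8] Gong, X.H.: Continuity of the solution set to parametric weak vector equilibrium problems. *J. Optim. Theory Appl.* **139**, 35–46 (2008)

[9] Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequality as a tool for studying vector optimization problems. *Nonlinear Anal.* **34**, 745–765 (1998)

[10] Li, S.J., Fang, Z.M.: Lower semicontinuity of the solution mappings to a parametric generalized Ky Fan inequality. *J. Optim. Theory Appl.* **147**, 507–515 (2010)

[11] Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346 (1962)

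[12] Peng, Z.Y., Yang, X.M., Peng, J.W.: On the lower semicontinuity of the solution mappings to parametric weak generalized Ky Fan inequality. *J. Optim. Theory Appl.* **152**, 256–264 (2012)

[13] Xu, Y.D.: Semicontinuity of the solution mapping to a parametric generalized weak Ky Fan inequality. *Abstr. Appl. Anal.* **2014**, Article ID 451521 (2014)
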